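# Compression of Stable Scenario Decision Algorithms with Finite VC Dimension: Bounded Schemes and Sharp Support Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario decision algorithm is Probably Approximately Correct (PAC) if its range has finite VC dimension, and also if it admits a compression scheme. We ask how much compression the first condition provides for algorithms that are stable and ignore the order of their samples. We show that every such algorithm of VC dimension $d$ admits a compression scheme whose capacity depends only on $d$. No cost function is needed, and the preferences revealed by the algorithm may be cyclic. This extends a recent theorem of Chernikov on least consistent hypotheses. With side information, it also lowers his bound on the number of retained samples from $O(d^54^d)$ to $O(d^32^d)$. We then require that the decision be recovered by running the algorithm itself on a subsample. For $N$ independent samples, $(1-1/d+o(1))N$ of them suffice with high probability, and the constant $1-1/d$ is optimal for every $d$.

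## I. INTRODUCTION

Many engineering decisions are subject to constraints that are known only through data. In scenario decision making [1], [2], one samples $N$ constraints and computes a decision that satisfies them. Its *risk* is the probability that it violates a fresh constraint. The algorithm is *PAC* if the risk tends to zero in probability as $N$ grows, uniformly over all distributions.

Two kinds of conditions guarantee this property: finiteness of the VC dimension of the range of the algorithm [3], and recoverability of the decision from a few samples [4], [5]. One speaks of a *compression map* if the algorithm itself does the recovery, and of a *compression scheme* if any reconstruction function is allowed. Berger and Jungers [1] showed that none of these conditions is necessary. Their examples also separate the conditions from one another. In particular, finite VC dimension does not give a compression scheme in general, and it does not give a compression map even for stable algorithms.

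This work addresses the following question: *how much compression does finite VC dimension force on a stable algorithm?* As is customary in scenario theory [6], we assume that the order of the samples is irrelevant. Our first contribution is that a compression scheme always exists (Section III). Our second contribution is the exact worst-case fraction of a large random sample that must be kept if the algorithm itself is to recover the decision (Section IV). Table I gives an overview.

| VC dimension at most $d$, and | Compression scheme? | Worst-case fraction needed to rerun the algorithm |
|---|---|---|
| symmetric | not always [1, Sec. III-B] | not considered |
| stable | not always (Remark 1) | not considered |
| minimizes a cost | yes, with side information [7] | $1-1/d$ (Theorem 2) |
| stable and symmetric | **yes** (Theorem 1) | $1-1/d$ (Theorem 2) |

*Table I. Compression implied by finite VC dimension.*

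### A. Connections with the Literature

Moran and Yehudayoff [8] proved that, for a class of finite VC dimension, *some* consistent classifier can be reconstructed from boundedly many samples. Here, a *prescribed* decision must be reconstructed. The closest result is due to Chernikov [7, Theorem 1.2 and Lemma 3.11]: for any well-order on a class of VC dimension $d$, the least consistent concept can be recovered from $O(d^54^d)$ samples and $O(d^64^d)$ bits. Hanneke and Shaeiri [9] showed that $2^{\Omega(d)}$ samples can be necessary.

Stable symmetric algorithms need not come from an order. They correspond to violator spaces, which may be cyclic [10], and some sharp risk bounds for ordered rules fail for cyclic ones [11].

We follow the plan of [7]: use the sample to name a violated constraint, then use such constraints to shrink the set of candidate decisions. In [7], the first step works with initial segments of the order. We replace them by optimal strategies of a constrained symmetric game, a variant of maximal lotteries [12]. In the second step we keep the minimax argument of [7], [8], but measure progress by a weighted count of patterns instead of the VC dimension. This gives the better bound.

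Subsamples that reproduce the decision underlie the risk certificates of [13]. We know of no earlier sharp bound on their size in terms of the VC dimension. Our upper bound analyzes a procedure that repeatedly adds violated constraints, as in [14], [15]. Our lower bound uses random set systems in the spirit of [16], [17].

*Notation.* We write $[n]=\{1,\dots,n\}$, and $Z^*$ for the set of finite tuples over $Z$. Constants in $O(\cdot)$ are absolute, except in Section IV-B, where they may depend on $d$.

## II. STABLE SCENARIO DECISION MAKING

We use the framework of [1]. Let $X$ be a set of decisions and $Z\subseteq2^X$ a set of constraints. A decision $x$ *satisfies* $z$ if $x\in z$, and *violates* it otherwise. Let $\mathcal S(x)=\{z\in Z:x\in z\}$.

**Definition 1.** A *scenario decision algorithm* is a map $\mathcal A:Z^*\to X$. We always assume that it is *consistent*: $\mathcal A(\mathbf z)$ satisfies every entry of $\mathbf z$. It is *stable* if appending a constraint satisfied by $\mathcal A(\mathbf z)$ does not change the decision. It is *symmetric* if permuting $\mathbf z$ does not change the decision.

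A *scenario program* returns the least feasible decision for a fixed total order on $X$, such as a cost with a tie-breaking rule. Scenario programs are stable and symmetric.

**Example 1** ([1, Sec. III-C]). Let $X=\mathbb N$, let the constraints be $U(a)=\mathbb N\setminus\{a\}$ for $a\in\mathbb N$, and return the least feasible integer. On the input $(U(0),\dots,U(N-1))$, every proper subtuple gives a different decision.

**Example 2.** Scenario variational inequalities [18] give stable symmetric algorithms that are not scenario programs. Let $X$ be the unit ball of $\mathbb R^3$, and let the constraints be its intersections with the closed half-spaces containing $v=(0,0,1)$. The operator $\Psi(x)=(x_1-2x_2,\,2x_1+x_2,\,x_3+1)$ is strongly monotone. Return the unique feasible $x$ such that $\Psi(x)^\top(y-x)\ge0$ for all feasible $y$.

Let $p_i=(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3,0)$. Then $\Psi(p_i)^\top(p_{i+1}-p_i)=\sqrt3-\frac32>0$ and $\Psi(p_i)^\top(v-p_i)=0$. So the algorithm returns $p_i$ when the feasible set is the triangle with vertices $p_i,p_{i+1},v$. An order would have to satisfy $p_0<p_1<p_2<p_0$.

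### A. Complexity and Compression

The *range* of $\mathcal A$ is $\mathcal R(\mathcal A)=\{\mathcal S(\mathcal A(\mathbf z)):\mathbf z\in Z^*\}$. A family of sets *shatters* $B$ if every subset of $B$ is the *trace* $E\cap B$ of some member $E$. Its *VC dimension* is the supremum of the sizes of shattered sets.

Throughout, the integer $d\ge1$ bounds the VC dimension of $\mathcal R(\mathcal A)$. The integer $d^*\ge1$ bounds the *dual* VC dimension, which is the VC dimension of the family $Z$ restricted to the decisions that $\mathcal A$ can return. One can always take $d^*=2^{d+1}-1$ [19].

**Definition 2.** A *compression scheme* of capacity $k$ with finite tag set $Q$ consists of two maps. The first assigns to each input $\mathbf z$ a subtuple of length at most $k$ and a tag in $Q$. The second recovers $\mathcal A(\mathbf z)$ from this subtuple and tag. The scheme uses $\log_2|Q|$ bits of *side information*.

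The schemes defined in [1] are those without side information. As in [1], the two maps are not required to be measurable or computable.

**Definition 3.** The *support size* $s(\mathbf z)$ is the least length of a subtuple $\mathbf z'$ of $\mathbf z$ with $\mathcal A(\mathbf z')=\mathcal A(\mathbf z)$.

Thus $\mathcal A$ has a compression map of capacity $k$ exactly when $s\le k$ everywhere.

### B. Clash-Free Rules

The next notion, borrowed from machine teaching [20], also covers algorithms that are defined only on some inputs.

**Definition 4.** Let $\mathcal D$ be a family of finite subsets of $Z$, called *data sets*. A *clash-free rule* is a map $\mathcal A:\mathcal D\to X$ such that, for all $D,D'\in\mathcal D$, we have $D\subseteq\mathcal S(\mathcal A(D))$ and
$$D'\subseteq\mathcal S(\mathcal A(D))\ \text{ and }\ D\subseteq\mathcal S(\mathcal A(D'))\quad\Longrightarrow\quad\mathcal A(D)=\mathcal A(D').$$

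Ranges and compression schemes are defined for rules as for algorithms.

**Proposition 1.** *The decision of a stable symmetric algorithm depends only on the set of sampled constraints, and it defines a clash-free rule.*

*Proof.* Suppose that $\mathcal A(\mathbf z)$ satisfies $\mathbf z'$ and $\mathcal A(\mathbf z')$ satisfies $\mathbf z$. This holds in particular when the two tuples have the same set of entries. Then $\mathcal A(\mathbf z)=\mathcal A(\mathbf z,\mathbf z')=\mathcal A(\mathbf z',\mathbf z)=\mathcal A(\mathbf z')$. ∎

### C. Tools from VC Theory

Besides the minimax theorem, we use three classical facts. Let $\mathcal E$ be a family of subsets of a finite set, of VC dimension at most $v$, where $v\geq1$. Let $\mu$ be a probability measure on that set, and let $\epsilon\in(0,1)$.

- **(F1)** $\mathcal E$ has at most $\sum_{i\le v}\binom mi$ traces on a set of $m$ points [21, Sec. 8.3]. This sum is at most $(m+1)^v$, and at most $c^{-v}(1+c)^m$ for every $c\in(0,1]$.
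- **(F2)** The empirical measure $\hat\mu$ of $u$ independent draws from $\mu$ satisfies $\mathbb E\max_{E\in\mathcal E}|\hat\mu(E)-\mu(E)|=O(\sqrt{v/u})$ [21, Sec. 8.3]. In particular, some set of $O(v/\epsilon^2)$ points meets every member of measure at least $\epsilon$.
- **(F3)** If the pairwise symmetric differences in a subfamily all have measure at least $\epsilon$, then it has at most $e(v+1)(2e/\epsilon)^v\le(30/\epsilon)^v$ members [22]. By normalization, this also holds when $\mu$ has total mass less than $1$.

## III. FINITE VC DIMENSION IMPLIES A COMPRESSION SCHEME

**Theorem 1.** *(i) Every clash-free rule whose range has VC dimension at most $d$ admits a compression scheme of capacity $k=O(d^3d^*)$ with $O(k\log k)$ bits of side information.*

*(ii) Every stable symmetric scenario decision algorithm whose range has VC dimension at most $d$ admits a compression scheme without side information, whose capacity depends only on $d$.*

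**Corollary 1.** *For every well-ordered binary concept class of VC dimension at most $d$, the least concept consistent with a realizable sample can be recovered from $O(d^32^d)$ of its examples and $O(d^42^d)$ bits.*

*Proof.* Take the concepts as decisions and the labeled examples as constraints. The range has VC dimension at most $d$, and taking the least feasible decision is clash-free. Apply (i) with $d^*=2^{d+1}-1$. ∎

By [9], the bound in (i) therefore cannot be replaced by $2^{o(d)}$.

**Remark 1.** Stability cannot be dropped from (ii), by [1, Sec. III-B]. The same counting argument shows that symmetry cannot be dropped either. With the constraints of Example 1, start from the decision $0$ and read $U(a_1),U(a_2),\dots$ in turn. When $U(a_j)$ is violated, move to $\sum_{i\le j}2^{a_i}$. This algorithm is stable and its range has VC dimension $1$. Listing a subset of $\{U(1),\dots,U(n)\}$ and then $U(0)$ produces $2^n$ different decisions. A compression scheme can produce only polynomially many from these constraints.

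We prove Theorem 1 in the next four subsections. A *word* is a finite sequence of constraints, binary digits and parentheses. The parentheses serve to write lists unambiguously. A word is *from $D$* if all its constraints belong to $D$. Our aim is to describe $\mathcal A(D)$ by a short word from $D$.

In Subsections A and B, $\mathcal A:\mathcal D\to X$ is a clash-free rule, $Z$ is finite, and we keep only the decisions that can be returned, so that $X=\mathcal A(\mathcal D)$.

### A. Naming a Violated Constraint

Suppose that the decoder knows a set $H\supseteq D$, and that $\mathcal A(D)$ violates some constraint of $H$. We will list the constraints of $H$ so that a violated one can appear late only if $D$ contains many well-separated constraints. A choice among those constraints then encodes its position, by the following lemma.

**Lemma 1.** *There is a map $g:\mathbb N_{>0}^{11}\to\mathbb N_{>0}$ such that $g(I^{11})\supseteq[m^4]$ for every $m\ge4$ and every $m$-element set $I\subseteq[2^m]$.*

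*Proof.* Choose the values of $g$ independently, taking the value $t$ with probability $1/(t(t+1))$. For $t\le m^4$, this probability is at least $1/(2m^8)$, so $t\notin g(I^{11})$ with probability at most $e^{-m^3/2}$. The total probability of failure is at most $\sum_{m\ge4}2^{m^2}m^4e^{-m^3/2}<1$. ∎

**Proposition 2.** *For every $H\subseteq Z$ there is a partial map $\pi_H$ from words to $H$ with the following property. Let $D\in\mathcal D$ be such that $D\subseteq H$ and $H\not\subseteq\mathcal S(\mathcal A(D))$. Then $\mathcal A(D)$ violates $\pi_H(\omega)$ for some word $\omega$ from $D$ of length $O(\log(2dd^*))$.*

*Proof.* Let $X_H$ be the set of decisions that violate some constraint of $H$. We may assume that it is nonempty. For $z\in H$, let $K(z)=X_H\setminus z$.

*Step 1: a symmetric game.* Say that $y$ *beats* $x$ if $y$ violates some constraint of every $D\in\mathcal D$ with $\mathcal A(D)=x$. By Definition 4, among two distinct decisions at least one beats the other. So there is an antisymmetric matrix $M$ indexed by $X_H$, with entries $\pm1$ off the diagonal, such that $M(y,x)=1$ only if $y$ beats $x$.

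For $n\ge2$, let $\mathcal M_n$ be the polytope of probability measures $\nu$ on $X_H$ with $\nu(K(z))\le1/n$ for all $z\in H$. Every $x\in X_H$ lies in some $K(z)$, so these measures satisfy $\nu(x)\le1/n$. In particular, $\mathcal M_n$ is empty for $n>|X_H|$.

If $\mathcal M_n$ is empty, put $\mu_n=0$ and $X_n=X_H$. Otherwise, since $\nu^\top M\nu=0$ for all $\nu$, the minimax theorem gives $\mu_n\in\mathcal M_n$ with $\mu_n^\top M\nu\ge0$ for all $\nu\in\mathcal M_n$. In this case put
$$X_n=\Big\{x\in X_H:\sum_y\mu_n(y)M(y,x)<0\Big\}.$$

In both cases, no member of $\mathcal M_n$ is supported on $X_n$. By the minimax theorem again, there is a probability measure on $H$ under which every decision in $X_n$ has risk above $1/n$. By (F2), there is a set $L_n\subseteq H$ with $|L_n|\le C_1dn^2$ such that every decision in $X_n$ violates a member of $L_n$. Here $C_1$ is an absolute constant.

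If instead $x\in X_H\setminus X_n$, then the decisions that beat $x$ have $\mu_n$-measure at least $(1-\mu_n(x))/2\ge1/4$. Hence, for every data set $D\subseteq H$,
$$\mathcal A(D)\in X_H\setminus X_n\quad\Longrightarrow\quad\mu_n\Big(\bigcup_{z\in D}K(z)\Big)\ge\frac14.\tag{1}$$

*Step 2: the map $\pi_H$.* Concatenate $L_2,\dots,L_{|X_H|+1}$ into one list $w_1,w_2,\dots$. The measure $\mu=\sum_{n\ge2}\mu_n/n^2$ has mass at most $1$. It defines the pseudometric $\Delta(z,z')=\mu(K(z)\triangle K(z'))$ on $H$.

For each $\delta>0$, fix a maximal subset $\Gamma_\delta\subseteq H$ with pairwise distances at least $\delta/2$, and number its elements from $1$. For $z\in H$, let $\iota_\delta(z)$ be the number of an element of $\Gamma_\delta$ at distance less than $\delta/2$ from $z$.

The map $\pi_H$ sends the binary expansion of $t$ to $w_t$. It sends a word $(z,z',v_1,\dots,v_{11})\in H^{13}$ to $w_t$, where
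$$\delta=\Delta(z,z'),\qquad t=g(\iota_\delta(v_1),\dots,\iota_\delta(v_{11})),$$
whenever these are defined.

*Step 3: the word.* Let $D$ be as in the statement and let $x=\mathcal A(D)$. Take the least $n\ge1$ with $x\in X_{n+1}$. Then $x$ violates some $w_t$ with $t\le C_1d(n+1)^3$. Let $C_2\ge64$ be a large absolute constant. If $n<C_2d(d^*)^2$, the binary expansion of $t$ is the required word.

Otherwise $x\notin X_n$, and (1) applies. Order $D$ as $z_1,z_2,\dots$, choosing each $z_j$ to maximize
$$a_j=\mu_n\Big(K(z_j)\setminus\bigcup_{i<j}K(z_i)\Big).$$
The numbers $a_j$ are nonincreasing, are at most $1/n$, and have sum at least $1/4$. Those with $j\le n/8$ contribute at most $1/8$. Since $\sum_{j>n/8}j^{-2}<1/8$, there is $m>n/8$ with $a_m\ge m^{-2}$. For $i<j\le m$ we get
$$\Delta(z_i,z_j)\ge\frac{a_j}{n^2}\ge\frac1{64m^4}.$$

Let $z,z'$ be a closest pair among $z_1,\dots,z_m$, and let $\delta=\Delta(z,z')$. By the triangle inequality, $\iota_\delta$ is injective on $z_1,\dots,z_m$. By (F3), $|\Gamma_\delta|\le(3840m^4)^{d^*}$. We also have $m>C_2d(d^*)^2/8$ and $n+1\le8m$. So, for $C_2$ large enough,
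$$|\Gamma_\delta|\le2^m\qquad\text{and}\qquad t\le512\,C_1dm^3\le m^4.$$
Lemma 1 now gives $v_1,\dots,v_{11}\in\{z_1,\dots,z_m\}$ with $\pi_H(z,z',v_1,\dots,v_{11})=w_t$. ∎

### B. Shrinking the Set of Candidate Decisions

For $Y\subseteq X$ and $B\subseteq Z$, define the weighted number of traces
$$\phi(Y,B)=(2/3)^{|B|}\,\big|\{\mathcal S(y)\cap B:y\in Y\}\big|.$$
Let $u=O(d^*)$ be an integer for which the expectation in (F2), with $v=d^*$, is at most $1/20$. For a list $\mathbf B=(B_0,\dots,B_u)$ of subsets of $Z$, let
$$H(Y,\mathbf B)=\Big\{z\in Z:\ \frac1u\sum_{i=1}^u\phi(Y\setminus z,B_i)\le\frac34\,\phi(Y,B_0)\Big\}.$$

Now fix $D\in\mathcal D$ and $x=\mathcal A(D)$, and put $\Phi(Y)=\max_{B\subseteq D}\phi(Y,B)$. For nonempty $Y$,
$$1\le\Phi(Y)\le2^d,\qquad\text{and every maximizer satisfies }|B|\le8d.\tag{2}$$
Indeed, $\phi(Y,\emptyset)=1$. Moreover, (F1) with $c=1/2$ gives $\phi(Y,B)\le2^d$, and with $c=1/4$ it gives $\phi(Y,B)\le4^d(5/6)^{|B|}$.

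Call $\mathbf B$ *admissible for $Y$* if each $B_i$ is a subset of $D$ with at most $8d$ elements, and $D\subseteq H(Y,\mathbf B)$. For $F\subseteq Z$, let $Y_F=\{y\in Y:\mathcal S(y)\cap F=\mathcal S(x)\cap F\}$.

**Proposition 3.** *Let $x\in Y\subseteq X$. Suppose that for each admissible $\mathbf B$ we are given a constraint $w_{\mathbf B}\in H(Y,\mathbf B)$ violated by $x$. Let $G$ consist of $D$ and all these constraints. Then some $F\subseteq G$ with $|F|=O(d)$ satisfies $\Phi(Y_F)\le0.9\,\Phi(Y)$.*

*Proof.* Let $f=O(d)$ be the size bound in (F2) for $v=d$ and $\epsilon=1/20$. Suppose that $\Phi(Y_F)>0.9\,\Phi(Y)$ for all $F\subseteq G$ with $|F|\le f$.

A *witness* is a pair $(B,W)$ with $B\subseteq D$, $|B|\le8d$ and $W\subseteq Y$, such that the members of $W$ have distinct traces on $B$ and $\phi(W,B)\ge0.9\,\Phi(Y)$. Witnesses exist by (2). Let $e_W(z)$ be the fraction of the members of $W$ that disagree with $x$ on $z$.

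Take any probability measure $P$ on $G$. The sets $\mathcal S(y)\triangle\mathcal S(x)$ form a family of VC dimension at most $d$. By (F2), there is $F\subseteq G$ with $|F|\le f$ such that each $y\in Y_F$ disagrees with $x$ on a set of $P$-measure less than $1/20$. Choose a maximizer $B$ for $\Phi(Y_F)$, and let $W$ contain one member of $Y_F$ for each trace on $B$. This is a witness with $\mathbb E_{z\sim P}\,e_W(z)\le1/20$.

By the minimax theorem, there is a distribution on witnesses with $\mathbb E\,e_W(z)\le1/20$ for every $z\in G$. (If $G$ is empty, any distribution will do.) Draw $u$ independent witnesses $(B_i,W_i)$ from it, and then independent uniform elements $y_i\in W_i$. Apply (F2) to the points $y_i$ and the family $Z$, and average over the $y_i$ using Jensen's inequality. This gives
$$\mathbb E\max_{z}\Big|\frac1u\sum_{i=1}^ue_{W_i}(z)-\mathbb E\,e_W(z)\Big|\le\frac1{20}.$$
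So we can fix witnesses with $\frac1u\sum_ie_{W_i}(z)\le0.1$ for all $z\in G$. Since $\phi(Y_{\{z\}},B_i)\ge(1-e_{W_i}(z))\,\phi(W_i,B_i)$, we obtain
$$\frac1u\sum_{i=1}^u\phi(Y_{\{z\}},B_i)\ge0.81\,\Phi(Y)\qquad\text{for all }z\in G.\tag{3}$$

Let $B_0$ be a maximizer for $\Phi(Y)$, and let $\mathbf B=(B_0,\dots,B_u)$. For $z\in D$ we have $Y_{\{z\}}=Y\cap z$ and
$$\phi(Y\cap z,B_i)+\phi(Y\setminus z,B_i)\le\tfrac32\,\phi(Y,B_i\cup\{z\})\le\tfrac32\,\Phi(Y).$$
By (3), the average of $\phi(Y\setminus z,B_i)$ is at most $0.69\,\Phi(Y)$. Hence $z\in H(Y,\mathbf B)$, and $\mathbf B$ is admissible.

The constraint $w=w_{\mathbf B}$ therefore belongs to $G$. As $x$ violates it, $Y_{\{w\}}=Y\setminus w$. Then (3) gives $w\notin H(Y,\mathbf B)$, a contradiction. ∎

### C. Compression Scheme with Side Information

*Proof of Theorem 1(i).* Consider first the finite setting above. Given $D$ and $x=\mathcal A(D)$, the encoder starts with $Y=X$ and repeats the following step.

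1. If some admissible $\mathbf B$ satisfies $H(Y,\mathbf B)\subseteq\mathcal S(x)$, write $\mathbf B$ and stop.
2. Otherwise, Proposition 2 gives for each admissible $\mathbf B$ a word $\omega_{\mathbf B}$ from $D$ such that $x$ violates $w_{\mathbf B}=\pi_{H(Y,\mathbf B)}(\omega_{\mathbf B})$. Take $F$ from Proposition 3. Write each element of $F\cap D$ as itself, and each other element as a pair $(\mathbf B,\omega_{\mathbf B})$. Replace $Y$ by $Y_F$.

We always have $x\in Y$. By (2), the second case occurs at most $7d$ times. Each time, $O(d)$ elements are written, each with $O(dd^*)$ symbols. The result is a word from $D$ of length at most $k=O(d^3d^*)$.

A decoder that knows $Y$ recovers $F$. It also knows that $x$ satisfies the elements of the first kind and violates those of the second, so it recovers $Y_F$. It thus reaches the final set $H=H(Y,\mathbf B)$, for which $D\subseteq H\subseteq\mathcal S(x)$. It picks any $D'\in\mathcal D$ with $D'\subseteq H\subseteq\mathcal S(\mathcal A(D'))$ and returns $\mathcal A(D')$. By Definition 4, this equals $x$.

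For general $Z$ and $\mathcal D$ we use compactness, as in [7]. We must choose, for each $D$, one of the finitely many words from $D$ of length at most $k$, so that data sets with different decisions receive different words. The finite case provides such a choice for every finite subfamily of $\mathcal D$. Tychonoff's theorem then provides one for all of $\mathcal D$.

Finally, retain one copy of each constraint occurring in the word. The tag is the word with each constraint replaced by its position in the retained tuple. There are at most $(k+5)^k$ tags. ∎

### D. Compression Scheme without Side Information

We store the tag in the length of the retained tuple. Stability lets the decoder distinguish padded tuples from short inputs that are kept whole.

*Proof of Theorem 1(ii).* By Proposition 1 and part (i), there is a scheme with capacity $k$ and tag set $Q$, both depending only on $d$. Assign distinct integers $\Lambda(r,j,q)\ge k+d+2$ to the triples with $0\le j\le r\le k$ and $q\in Q$. Let $\Lambda^*$ be the largest of them, and let $k'=k+(k+1)(\Lambda^*+d)$.

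Call a tuple *irreducible* if no proper subtuple gives the same decision. Given an input, pass to an irreducible subtuple $\mathbf z$ with the same decision. Its entries are distinct. If its length is at most $k'$, retain it.

Otherwise, apply the scheme from (i) to $\mathbf z$. It selects a set $T$ of $r\le k$ entries and a tag $q$. The other entries form $r+1$ gaps before, between and after the selected ones. Some gap $G$ has at least $\Lambda^*+d$ entries. Let $j$ be the number of selected entries preceding it, and put $\ell=\Lambda(r,j,q)-r-1$. Then $\ell\ge d+1$ and $|G|\ge\ell+d+1$.

There are an $\ell$-element set $I\subseteq G$ and a constraint $z\in G\setminus I$ satisfied by $\mathcal A(T\cup I)$. If not, every $\ell$-element set $I\subseteq G$ would equal $\mathcal S(\mathcal A(T\cup I))\cap G$, and the range would shatter $d+1$ elements of $G$. Retain the subtuple formed by $T\cup I\cup\{z\}$. It has length $\Lambda(r,j,q)\le k'$. It is not irreducible, since removing $z$ does not change the decision.

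On an irreducible tuple, the decoder runs $\mathcal A$. On any other retained tuple, it reads $(r,j,q)$ from the length and recovers $T$ as the first $j$ and the last $r-j$ entries. It then applies the decoder from (i). ∎

## IV. THE WORST-CASE SUPPORT FRACTION IS $1-1/d$

Example 1 shows that the support size can equal $N$ on particular inputs. Risk certificates, however, depend on its value for random inputs, which we now determine. We assume, as usual, that the events $\{\mathcal A(z_1,\dots,z_n)\in z_{n+1}\}$ are measurable.

**Theorem 2.** *Let $d\ge1$.*

*(i) For all $\eta,\beta>0$ there is $N_\circ$, depending only on $d,\eta,\beta$, with the following property. For every stable symmetric algorithm whose range has VC dimension at most $d$, every probability measure $\mathsf P$ on $Z$ and every $N\ge N_\circ$,*
$$\mathsf P^N\big[s(\mathbf z)>(1-\tfrac1d+\eta)N\big]\le\beta.$$

*(ii) There are a scenario program with countably many decisions, whose range has VC dimension at most $d$, and probability measures $\mathsf P_N$, such that $s(\mathbf z)/N\to1-1/d$ in probability for $\mathbf z\sim\mathsf P_N^N$.*

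### A. Upper Bound for All Stable Symmetric Algorithms

Fix $\theta\in(0,1)$ and $N\ge2$. Independently of $\mathbf z$, form a set $I_0\subseteq[N]$ of withheld indices by including each index independently with probability $\theta$. For $t=0,1,\dots$, let
$$y_t=\mathcal A\big((z_i)_{i\notin I_t}\big),\qquad J_t=\{i\in[N]:y_t\notin z_i\},\qquad I_{t+1}=I_t\setminus J_t.$$
By consistency, $J_t\subseteq I_t$. Stop at the first time $\tau$ with $J_\tau=\emptyset$. Stability and symmetry give $y_\tau=\mathcal A(\mathbf z)$, so
$$s(\mathbf z)\le N-|I_0|+\sum_{t\le\tau}|J_t|.\tag{4}$$

The procedure ends quickly for two reasons. A decision of low risk has a fair chance of stopping it. Decisions of high risk are rare, since they must satisfy all the constraints outside $I_0$.

**Proposition 4.** *Let $\Pi=(N+1)^d$ and $\lambda=\ln\Pi$. Then*
$$\mathbb E\sum_{t\le\tau}|J_t|\le\frac{4\lambda\Pi^\theta+1}{\ln(1/\theta)}+2\lambda^2.$$

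*Proof.* The sets $J_0,\dots,J_\tau$ are distinct subsets of $I_0$. They belong to the family of sets $\{i:z_i\notin E\}$ with $E\in\mathcal R(\mathcal A)$. This family depends only on $\mathbf z$, and has at most $\Pi$ members by (F1). A fixed set $J$ is contained in $I_0$ with probability $\theta^{|J|}$. Therefore
$$\mathbb E\sum_{t\le\tau}\theta^{-|J_t|}\le\Pi.\tag{5}$$
Define
$$\xi_t=\Pi^\theta\,\mathbf 1[J_t=\emptyset]+\Pi^{\theta-1}\theta^{-|J_t|}.$$
Exactly one of $J_0,\dots,J_\tau$ is empty, so (5) gives $\mathbb E\sum_{t\le\tau}\xi_t\le2\Pi^\theta$.

Condition on reaching step $t$, on $I_0,\dots,I_t$, and on $(z_i)_{i\notin I_t}$. This fixes $y_0,\dots,y_t$. The only condition imposed on the constraints $z_i$ with $i\in I_t$ is that each is satisfied by $y_0,\dots,y_{t-1}$. They thus remain independent and identically distributed. So $|J_t|$ is conditionally binomial, with $m=|I_t|$ trials and some success probability $q$.

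Suppose that $m\ge2\lambda^2$, and note that $\lambda\ge1$. If $mq\le\theta\lambda$, then $q\le1/2$, and the conditional probability that $J_t=\emptyset$ is
$$(1-q)^m\ge e^{-mq-mq^2}\ge e^{-1/2}\,\Pi^{-\theta}.$$
If $mq>\theta\lambda$, the conditional expectation of $\theta^{-|J_t|}$ is
$$\Big(1+\frac{q(1-\theta)}\theta\Big)^m\ge\Big(1+\frac{(1-\theta)\lambda}m\Big)^m\ge e^{-\lambda^2/(2m)}\,\Pi^{1-\theta}\ge e^{-1/4}\,\Pi^{1-\theta}.$$
In both cases, $\xi_t$ has conditional expectation at least $1/2$. Hence the expected number of steps $t\le\tau$ with $|I_t|\ge2\lambda^2$ is at most $4\Pi^\theta$.

The inequality $a\le e^a$, with $a=|J_t|\ln(1/\theta)-\lambda$, gives
$$|J_t|\ln(1/\theta)\le\lambda+\theta^{-|J_t|}/\Pi.$$
Summing over these steps and using (5) yields the first term of the bound. The remaining steps remove fewer than $2\lambda^2$ indices in total. ∎

*Proof of Theorem 2(i).* Choose $\theta\in(0,1/d)$ with $\theta>1/d-\eta/3$. Since $d\theta<1$, the bound of Proposition 4 is $o(N)$. By Markov's inequality, $\sum_{t\le\tau}|J_t|\le\eta N/3$ with probability tending to $1$. By Chebyshev's inequality, the same is true of $|I_0|\ge(\theta-\eta/3)N$. Both estimates are uniform in $\mathcal A$ and $\mathsf P$, and (4) gives the claim. ∎

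### B. Scenario Program Attaining the Bound

For $d=1$, part (ii) follows from part (i) applied to Example 1. Let $d\ge2$. For large $N$, put
$$r=\lceil\ln^2N\rceil,\qquad n=\Big\lfloor\frac{Nr}{d\ln N}\Big\rfloor-r,\qquad m=\Big\lfloor\frac12\Big(\frac n{2r^2}\Big)^d\Big\rfloor,$$
$$t=\Big\lfloor\Big(1-\frac1d-\frac1{\sqrt{\ln N}}\Big)N\Big\rfloor.$$
Thus $n=\Theta(N\ln N)$ and $m=\Theta(N^d/\ln^{3d}N)$.

**Proposition 5.** *For all large $N$ there is a family $\mathcal E_N$ of at most $m$ subsets of an $n$-element set $\Omega_N$, each of size $r$, such that:*

*(a) two distinct members share at most $d-1$ points;*

*(b) no set of at most $t$ points meets every member.*

*Proof.* Draw $m$ independent uniform $r$-element subsets in turn. Keep a subset if it shares at most $d-1$ points with each subset drawn before it. This ensures (a).

Fix $T\subseteq\Omega_N$ with $|T|=t$, and note that $t\le n/2$ for large $N$. A draw avoids $T$ with probability
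$$p\ge\Big(1-\frac t{n-r}\Big)^r=\exp\Big(-\frac{td\ln N}N+O(1)\Big)\ge N^{1-d}\,e^{d\sqrt{\ln N}-O(1)}.$$
Given that it avoids $T$, it shares at least $d$ points with a given earlier draw with probability at most $\binom rd(2r/n)^d\le1/(2m)$. So, whatever the earlier draws, it avoids $T$ and is kept with probability at least $p/2$.

The probability that some such $T$ meets every kept set is therefore at most $2^ne^{-pm/2}$. This tends to $0$, because $pm/n\to\infty$. ∎

*Proof of Theorem 2(ii).* Take the sets $\Omega_N$ pairwise disjoint, for all large $N$. The decision space is $X=\bigcup_N\mathcal E_N$, ordered by increasing $N$ and arbitrarily within each $\mathcal E_N$. The constraints are
$$U(a)=\{E\in X:a\notin E\}\quad\Big(a\in\bigcup_N\Omega_N\Big),\qquad\qquad O_N=\bigcup_{N'\ge N}\mathcal E_{N'}.$$
Any finite set of constraints is satisfied by all members of $\mathcal E_N$ for large $N$. Let $\mathcal A$ return the least feasible decision.

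We first bound the VC dimension. Two constraints $O_N,O_{N'}$ are nested, so they are not shattered. A pair $U(a),O_N$ is not shattered, since all decisions violating $U(a)$ lie in one family $\mathcal E_{N'}$. If $a$ and $b$ lie in different sets $\Omega_N$, no decision violates both $U(a)$ and $U(b)$. So $d+1$ shattered constraints would correspond to $d+1$ points of a single $\Omega_N$. One member of $\mathcal E_N$ would contain all of them, and another exactly $d$ of them. This contradicts (a).

Let $\mathsf P_N$ draw $O_N$ with probability $r/(n+r)$, and otherwise draw $U(a)$ with $a$ uniform in $\Omega_N$. For each $E\in\mathcal E_N$, a draw is violated by $E$ with probability $r/(n+r)\ge d\ln N/N$. Hence, with probability at least $1-(m+1)N^{-d}\to1$, the sample contains $O_N$ and rules out every member of $\mathcal E_N$.

In that event, the decision comes after $\mathcal E_N$ in the order. A subtuple with the same decision must also rule out every member of $\mathcal E_N$. By (b), it has more than $t=(1-1/d-o(1))N$ entries. Part (i) gives the matching upper bound. ∎

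## V. EXAMPLES OF APPLICATION

Consider a committee that must choose a site from a finite set $X\subseteq\mathbb R^2$. Each scenario is a hazard that rules out a disk. A site is adopted if it avoids the sampled disks and wins a strict majority vote against every other such site. On the data sets for which a winner exists, this rule is clash-free. Disks have VC dimension $3$, so both $d$ and $d^*$ are bounded by absolute constants.

By Theorem 1(i), the adopted site can be recorded with a constant number of sampled disks and bits, whatever the numbers of sites, voters and scenarios. In general, no cost function describes this rule. Majority voting can produce any tournament [23], and with small disks one can leave any two sites as the only feasible ones.

Theorem 2 applies to a posteriori risk certificates. When the support size is $s<N$, the certificate of [13] at confidence $1-\beta$ is
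$$\epsilon(s)=1-\Big(\frac{\beta}{N\binom Ns}\Big)^{1/(N-s)}.$$
It satisfies $\epsilon(s)\ge s/N$, and it tends to $0$ when $s=o(N)$. For $d=1$, the certificate therefore tends to $0$ in probability, uniformly over all distributions. For $d\ge2$, the program of Section IV-B is PAC, yet its certificate under $\mathsf P_N$ is at least $1-1/d-o(1)$ with high probability. This holds even if a smallest support subsample is found.

## VI. CONCLUSIONS

For stable symmetric algorithms, finite VC dimension implies a compression scheme. The converse fails by [1, Sec. III-A], so in this setting the existence of a compression scheme is the strictly more general PAC sufficient condition. The freedom to choose the reconstruction function is essential. Without it, a fraction $1-1/d$ of a large random sample may be needed, and asymptotically no more.

Several questions remain. Our schemes come with no guarantee of efficient computation, and removing their side information increases the capacity exponentially. The optimal exponential rate in Theorem 1(i) is unknown. Finally, the distributions in Theorem 2(ii) depend on $N$, as the PAC framework allows, and we have not determined whether a single distribution can attain the limit $1-1/d$.

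## REFERENCES

[1] G. O. Berger and R. M. Jungers, "PAC learnability of scenario decision-making algorithms: Necessary conditions and sufficient conditions," arXiv:2501.08887, 2025.

[2] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[3] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[5] K. Margellos, M. Prandini, and J. Lygeros, "On the connection between compression learning and scenario based single-stage and cascading optimization problems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] S. Garatti and M. C. Campi, "Risk and complexity in scenario optimization," *Math. Program.*, vol. 191, 2022.

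[7] A. Chernikov, "Proper sample compression schemes for VC classes," arXiv:2611.40502, 2026.

[8] S. Moran and A. Yehudayoff, "Sample compression schemes for VC classes," *J. ACM*, vol. 63, 2016.

[9] S. Hanneke and A. Shaeiri, "Proper sample compression requires exponential size," arXiv:2612.44200, 2026.

[10] B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň, "Violator spaces: Structure and algorithms," *Discrete Appl. Math.*, vol. 156, 2008.

[11] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[12] P. C. Fishburn, "Probabilistic social choice based on simple voting comparisons," *Rev. Econ. Stud.*, vol. 51, 1984.

[13] M. C. Campi, S. Garatti, and F. A. Ramponi, "A general scenario theory for nonconvex optimization and decision making," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

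[15] D. Paccagnan, M. C. Campi, and S. Garatti, "The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance," in *NeurIPS*, 2023.

[16] J. Komlós, J. Pach, and G. Woeginger, "Almost tight bounds for ε-nets," *Discrete Comput. Geom.*, vol. 7, 1992.

[17] V. Rödl and E. Šiňajová, "Note on independent sets in Steiner systems," *Random Struct. Algorithms*, vol. 5, 1994.

[18] D. Paccagnan and M. C. Campi, "The scenario approach meets uncertain game theory and variational inequalities," in *IEEE Conf. Decision and Control*, 2019.

[19] P. Assouad, "Densité et dimension," *Ann. Inst. Fourier*, vol. 33, 1983.

[20] D. Kirkpatrick, H. U. Simon, and S. Zilles, "Optimal collusion-free teaching," in *Algorithmic Learning Theory*, 2019.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

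[23] D. C. McGarvey, "A theorem on the construction of voting paradoxes," *Econometrica*, vol. 21, 1953.
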